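# The Causal Description Gap at Finite Precision: A Constant Number of Bits per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational distribution on $n$ variables can have $n!$ unconfounded causal explanations, all with different interventional predictions. Specifying those predictions exactly can therefore take $\Theta(n\log n)$ additional bits. We show that at fixed precision a constant number of bits per variable suffices for almost all of them, with no sparsity, faithfulness, or parametric assumption. Consider binary structural causal models (SCMs) with independent noises, in which each mechanism gives both values probability at least $\delta$. We ask for all but a $\gamma$ fraction of the interventions of each size up to $k$, to total-variation error $\varepsilon$. For $\varepsilon,\gamma,\delta$ below absolute constants, the worst-case description gap is

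$$\Theta\Bigl(n\log\min\Bigl\{n,\frac{k}{\varepsilon\gamma\delta}\Bigr\}\Bigr).$$

The upper bound follows from a reordering theorem: for every binary joint distribution, $2^{O(n)}$ orderings approximate on average the chain-rule conditionals of all $n!$ orderings. The lower bound combines wiretap coding, secret sharing, and noise sensitivity. It shows that answering *every* single-node intervention can take $\Theta(n\log n)$ bits even at constant error and $\delta=1/4$. For root-mean-square Hellinger error $\varepsilon$ we also determine the leading constant: the gap is $n\log_2\min\{n,\varepsilon^{-2}\}\pm O_\delta(n)$.

## 1 Introduction

Suppose the joint distribution of a system is known perfectly. How much more must one be told in order to predict its response to interventions? Pearl's hierarchy says that some additional information is needed [3, 23]. Emadi [9] measures it in bits and calls it the *causal description gap*.

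Two results of [9] frame the problem. Without positivity, the gap can be $\Omega(n^2)$ at constant error, because mechanisms can hide information on configurations that never occur. With independent noises, positivity, and faithfulness, the worst-case exact gap is $\Theta(n\log n)$, the cost of naming a causal order. The second lower bound comes from a genericity argument. It shows that the $n!$ orders give different answers, but not that they differ by a detectable amount.

We determine the finite-precision gap under two standard assumptions of effect estimation: no hidden confounding, and overlap. The graph is unknown and may be complete, and each mechanism may have exponentially many parameters.

**Ambiguity that survives rounding.** Coarsening the causal order does not approximate its effects, since exchanging two adjacent variables can reverse a strong edge. We use a different code. It assigns each variable a threshold, and the decoder lists a variable once those already listed carry that much information about it. Thresholds from a set of constant size reproduce almost every mechanism.

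**Contributions.**

1. **A reordering theorem.** For any distribution with total correlation $\mathrm{TC}$, a list of at most $\binom{n+\lfloor \mathrm{TC}/\eta\rfloor}{n}$ orderings approximates every ordering to information distortion $2\eta$ per variable (Theorem 4.1).
2. **The finite-precision gap.** We prove the displayed rate, uniformly in $n,k,\varepsilon,\gamma,\delta$ (Theorems 4.3 and 5.3). Thus almost all single-node answers cost $\Theta(n)$ bits, while all of them cost $\Theta(n\log n)$ at the same accuracy.
3. **A sharp constant.** For root-mean-square Hellinger error, the bounds agree to within $O_\delta(1)$ bits per variable (Theorem 5.4).
4. **Soft interventions and learning.** A linear bound holds for incremental interventions without any positivity assumption. Under overlap, given the observational law, a constant number of experimental units per variable suffices to learn the single-node interventional laws to fixed average error (Section 6).

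| Answers required | Error | Worst-case gap | Where |
|---|---|---|---|
| Almost all single-node interventions | fixed TV | $\Theta(n)$ | §4.2, §5.2 |
| All single-node interventions | fixed TV | $\Theta(n\log n)$ | §4.2, §5.2 |
| Almost all interventions of each size up to $k$ | fixed TV | $\Theta(n\log 2k)$ | §4.2, §5.2 |
| Single-node interventions | r.m.s. Hellinger $\varepsilon$ | $n\log_2\min\{n,\varepsilon^{-2}\}\pm O(n)$ | §5.3 |
| Bounded incremental interventions | mean TV $\varepsilon$ | $O(n\log(2/\varepsilon))$ | §6.1 |

*Table 1. The first four rows assume fixed overlap $\delta\le1/4$; the last assumes none. "Almost all" allows a fixed small fraction of exceptions.*

## 2 Related Work

**Description gaps.** The framework, the counting method, and the chain-rule models below are from Emadi [9]. His upper bounds for unknown graphs assume either finite gate and noise libraries or positivity with faithfulness. To our knowledge, the bound $\log_2 n!+O(\log n)$ in [9, Proposition 7.1] is the best previous one for unrestricted mechanisms. Its matching lower bound concerns exact answers only.

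**Possible effects and approximate learning.** Maathuis, Kalisch, and Bühlmann [20] compute the effects compatible with a Markov equivalence class. We bound how many whole collections of effects remain distinguishable. Acharya et al. [1] and Bhattacharyya et al. [6] learn interventional laws when indegrees and confounded components are bounded. Addanki, McGregor, and Musco [2] design interventions for approximate graph recovery. Our overlap condition is the strict overlap studied by D'Amour et al. [7], imposed on each variable given its parents.

**Orderings and entropy.** Chain-rule entropy vectors are the greedy vertices of a submodular base polytope. Mohammadi et al. [21] connect such polytopes to graphical models, and Gao and Aragam [10] recover causal orders from conditional entropies under identifiability conditions. For fixed pairwise weights, a covering bound of our type follows from Haussler's packing theorem [13], because acyclic orientations have VC dimension below $n$. Here the strength of a dependence itself varies with the order. Our encoder follows the fingerprint idea of Kleitman and Winston [18] and the container method [24].

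**Coding and noise sensitivity.** The lower bound uses three classical tools: wiretap coding by soft covering [12, 26], recursive threshold secret sharing [4, 25], and the noise sensitivity of recursive majority [5, 22]. We prove the versions needed.

## 3 Framework: Description Gaps at Finite Precision

Logarithms and information quantities are in base two. Proofs for this section are in Appendix A.

### 3.1 Models and Orderings

**Definition 3.1 (SCM and overlap).** An SCM $M$ has a directed acyclic graph on $[n]$ and equations $X_i=f_i(X_{\mathrm{pa}(i)},U_i)\in\{0,1\}$. The noises $U_i$ are independent and finite-valued, with rational probabilities. The model has *$\delta$-overlap*, for $\delta>0$, if $\Pr[f_i(x,U_i)=1]\in[\delta,1-\delta]$ for every $i$ and every parent configuration $x$.

A hard intervention $\mathrm{do}(X_T=y)$ replaces the equations in $T$ by constants. Its *size* is $|T|$. For a law $P$ and an ordering $\pi$ of $[n]$, let $A_i^\pi$ be the set of predecessors of $i$, and put $p_i^\pi(x)=P(x_i\mid x_{A_i^\pi})$.

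**Lemma 3.2 (Orderings determine interventions).** If $M$ has strictly positive observational law $P$ and topological order $\pi$, then its law under $\mathrm{do}(X_T=y)$ is

$$P_\pi^{T,y}(x)=\mathbf 1[x_T=y]\,\frac{P(x)}{\prod_{i\in T}p_i^\pi(x)}.\tag{1}$$

Conversely, every strictly positive rational $P$ and ordering $\pi$ arise from an SCM $M_\pi$, the *chain-rule model*.

### 3.2 Approximate Descriptions

A *table* lists one rational distribution on $\{0,1\}^n$ for each hard intervention.

**Definition 3.3 (Finite-precision gap).** A table is *$(k,\varepsilon,\gamma)$-accurate* for $M$ if, for each $1\le j\le k$, its total-variation error exceeds $\varepsilon$ on at most a $\gamma$ fraction of the size-$j$ interventions. The gap $\Delta_{k,\varepsilon,\gamma}(M)$ is the length of the shortest program, for a fixed universal prefix-free machine, that outputs such a table from $n$ and the observational law.

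Up to $O(1)$, the gap $\Delta_{1,\varepsilon,0}$ is the approximate gap of [9].

We also use $h^2(Q,Q')=\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2$. The distance $d_H$ between two tables is the root mean square of $h$ over the $2n$ single-node interventions. The gap $\Delta^H_\varepsilon(M)$ is defined as above, with accuracy meaning $d_H\le\varepsilon$.

**Lemma 3.4 (Counting).** Let $\mathcal M$ be a finite family with a common observational law. Suppose each table is accurate for at most $D$ members. For uniform $M\in\mathcal M$ and every $c\ge0$, the corresponding gap is at least $\log(|\mathcal M|/D)-c-1$ with probability at least $1-2^{-c}$.

## 4 Observational–Interventional Upper Bounds

We first compress the ordering, then convert its information distortion into interventional error. Full proofs are in Appendix B.

### 4.1 The Reordering Theorem

Write $I_i(A)=I(X_i;X_A)$ and $\mathrm{TC}(P)=\sum_iH(X_i)-H(X)$. For two orderings define

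$$d_i(\pi,\sigma)=2I_i(A_i^\pi\cup A_i^\sigma)-I_i(A_i^\pi)-I_i(A_i^\sigma)\ge0.$$

When $d_i$ is small, each predecessor set gives nearly the same prediction of $X_i$ as their union. The two mechanisms are then close as functions in $L^1(P)$.

Given $\eta>0$ and $z\in\mathbb Z_{\ge0}^n$, the *threshold decoder* builds an ordering as follows. With $A$ the set already listed, it appends the smallest $i\notin A$ such that $I_i(A)\ge\eta z_i$. It fails if there is none.

**Theorem 4.1 (Reordering).** Let $P$ be any law of $n$ finite-valued variables, and let $\eta>0$. For every ordering $\pi$ there is a vector $z$ with

$$z_i\le H(X_i)/\eta,\qquad\sum_iz_i\le\mathrm{TC}(P)/\eta,$$

on which the decoder returns an ordering $\sigma$ satisfying

$$\sum_{i=1}^nd_i(\pi,\sigma)\le2\eta n.\tag{2}$$

Hence one list of at most $\binom{n+\lfloor\mathrm{TC}(P)/\eta\rfloor}{n}$ orderings contains such a $\sigma$ for every $\pi$. For binary variables, $(1+1/\eta)^n$ orderings suffice.

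The decoder needs only $O(n^2)$ evaluations of observational mutual informations.

*Proof sketch.* The encoder simulates the decoder. It raises a variable's threshold whenever the decoder would list that variable while its true predecessors could supply enough information to meet the next threshold. So no variable is listed much too early. Total information is the same in every ordering, which forces the average error from listing variables too late to be equally small.

### 4.2 From Mechanisms to Interventions

**Proposition 4.2 (Transfer).** Suppose $M_\pi$ has $\delta$-overlap and $\sigma$ satisfies (2).

1. If $j=1$ or $j\le\delta\sqrt n$, the mean of $\mathrm{TV}(P_\pi^{T,y},P_\sigma^{T,y})$ over the size-$j$ interventions is at most $3j\sqrt\eta/\delta$.
2. The tables of $M_\pi$ and $M_\sigma$ satisfy $d_H^2\le8\eta/\delta^2$.

No overlap is required of $M_\sigma$. A single intervention can reweight $P$ by $\delta^{-j}$, but averaging over targets reduces the loss to $O(j/\delta)$.

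**Theorem 4.3 (Universal upper bound).** Let $1\le k\le n$ and $\varepsilon,\gamma\in[0,1]$. Every SCM with $\delta$-overlap satisfies

$$\Delta_{k,\varepsilon,\gamma}(M)\le n\log\min\Bigl\{n,\Bigl(\frac{k}{\varepsilon\gamma\delta}\Bigr)^2\Bigr\}+O(n).$$

The implied constant is absolute, and division by zero gives $\infty$.

The decoded table comes from a single SCM with exactly the given observational law.

*Proof sketch.* Send either the ordering or its thresholds with $\eta\asymp(\varepsilon\gamma\delta/k)^2$. Apply Proposition 4.2 and Markov's inequality.

## 5 Matching Separations

A lower bound for small $\gamma$ needs a few variables whose mechanisms reveal much more than one bit about the position of each remaining variable. This must hold although every variable is noisy given its past. One construction achieves this and also gives the dependence on $k$, $\varepsilon$, and $\delta$. Full proofs are in Appendix C.

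### 5.1 The Noisy-Sharing Family

Let $K$ be a sufficiently large power of two. Set

$$L=3^{\lceil\log_{19/16}(4K)\rceil},\qquad u=K^{20},\qquad b=(K+1)u,\qquad m=KLb.$$

Since $\log_{19/16}3<6.4$, we have $L\le K^7$ and $m\le K^{30}$.

To *share* $V\in\mathbb F_4$, place it at the root of a complete ternary tree with $L$ leaves. An internal node holding $v$ draws a fresh uniform $w\in\mathbb F_4$ and gives its children the values $v+w\xi$, for the three nonzero $\xi\in\mathbb F_4$. The leaf values are the *shares*.

Fix a balanced map $\chi:\mathbb F_4\to\{\pm1\}$ and codes $C_t:\mathbb F_4\times[R_t]\to\{0,1\}^b$ for $t\in[K]$, supplied by Lemma C.1. The parameters $(r,\alpha,\beta)$ take one of three values:

$$\text{(a) }(1,\tfrac12,\tfrac12),\qquad\text{(b) }(\tfrac mK,\tfrac12,\tfrac1m),\qquad\text{(c) }(\tfrac mK,\tfrac1m,\tfrac12).$$

**Definition 5.1 (Noisy-sharing law).** A *block* has $\log K$ selector bits, $m$ *carriers*, and $r$ *probes* at each level $t\in[K]$. The carriers form $K$ classes, each containing $L$ groups of $b$ bits. Sample a block as follows, with independent randomness at each step.

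1. Draw the selector $s\in\mathbb Z_K$ uniformly. Assign class $c$ to level $t\equiv c+s\pmod K$.
2. For each level $t$, share a uniform secret $V_t\in\mathbb F_4$, and put $Z_t=\chi(V_t)$.
3. Set group $g$ of the class assigned to $t$ equal to $C_t(v_g,\nu_g)\oplus e_g$. Here $v_g$ is share $g$ of $V_t$, the index $\nu_g$ is uniform, and $e_g$ has i.i.d. $\mathrm{Bernoulli}(1/4)$ entries.
4. Draw the level-$t$ probes independently from $\mathrm{Bernoulli}(\alpha(1+\beta Z_t))$.

A block has at most $3m$ variables. The law $P$ on $n\ge3m$ variables consists of as many independent blocks as fit, padded with independent fair bits.

The secrets serve only to define $P$. Our SCMs are chain-rule models of $P$, so they have no hidden confounding.

A *labeling* $\ell$ gives each carrier a label in $[K+1]$, using each label $u$ times in each group. It defines an ordering $\pi_\ell$ that lists the blocks consecutively, followed by the padding. Within a block the order is: selector, carriers labeled $1$, probes at level $1$, carriers labeled $2$, and so on, ending with carriers labeled $K+1$. Ties are broken by index.

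**Proposition 5.2 (Noisy-sharing packing).** Every $M_{\pi_\ell}$ has overlap $1/4$ in cases (a) and (b), and overlap $1/(2m)$ in case (c). There are at least $K^{n/18}$ labelings such that any two of them satisfy

$$\mathrm{TV}\bigl(P_{\pi_\ell}^{i,1},P_{\pi_{\ell'}}^{i,1}\bigr)\ge\beta/900$$

for at least $nKr/(96m)$ probes $i$.

*Proof sketch.* The carriers preceding a probe either reveal or hide each group's share, each with probability about $1/2$. Changing a small fraction of these carriers changes the outcome with probability $\Omega(1/K)$. The secret is recoverable when the recursive majority of the outcomes is favorable, and this amplifies the disagreement to a constant. The selector makes every probe sensitive to every class.

### 5.2 The Finite-Precision Gap

**Theorem 5.3 (Matching lower bound).** There are absolute constants $c_1,n_0>0$ with the following property. Let $n\ge n_0$, $1\le k\le n$, $0\le\varepsilon,\gamma\le10^{-4}$, and $0<\delta\le1/4$. Put $\Lambda=\min\{n,k/(\varepsilon\gamma\delta)\}$. There is a finite family of $\delta$-overlap SCMs with a common observational law whose uniform member satisfies

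$$\Pr\bigl[\Delta_{k,\varepsilon,\gamma}(M)\ge c_1n\log\Lambda-c-1\bigr]\ge1-2^{-c}\qquad\text{for all }c\ge0.$$

If $\delta<1/4$, the models can also be taken faithful. Together with Theorem 4.3, this gives

$$\max_{M\text{ with }\delta\text{-overlap}}\Delta_{k,\varepsilon,\gamma}(M)=\Theta(n\log\Lambda).$$

Taking $k=1$ and $\gamma=0$ shows that the $\Theta(n\log n)$ gap of [9] persists at constant error in that paper's metric, even under constant overlap. Any fixed $\gamma>0$ reduces it to $O(n)$.

*Proof sketch.* One of $k,1/\varepsilon,1/\gamma,1/\delta$ is at least $\Lambda^{1/4}$. Take $K$ to be a small power of $\Lambda$. Use case (a) for $k$ and $\gamma$, case (b) for $\varepsilon$, and case (c) for $\delta$.

### 5.3 The Leading Constant

**Theorem 5.4 (Sharp Hellinger rate).** Fix $0<\delta\le1/4$. Uniformly in $n\ge2$ and $\varepsilon\in[0,1]$,

$$\max_{M\text{ with }\delta\text{-overlap}}\Delta_\varepsilon^H(M)=n\log\min\{n,\varepsilon^{-2}\}\pm O_\delta(n).$$

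To leading order, each halving of the error costs two bits per variable, until the whole ordering is needed at $\varepsilon\asymp n^{-1/2}$.

*Proof sketch.* The upper bound uses Proposition 4.2(2). For the lower bound, a selector chooses a matching of correlated pairs within blocks of size about $\varepsilon^{-2}$. Squared Hellinger distance is then proportional to the number of inversions between two orderings.

## 6 Soft Interventions and Learning

Proofs for this section are in Appendix D.

### 6.1 Removing Overlap

Kennedy's *incremental intervention* [17] multiplies the conditional odds of $X_i=1$, given its parents, by a factor $\lambda$. All other mechanisms are unchanged.

**Corollary 6.1 (Incremental interventions).** Let $\lambda_0\ge1$ and $0<\varepsilon\le1$. For every SCM, with no positivity assumption, the observational law and $O(n\log(2\lambda_0/\varepsilon))$ further bits determine approximations to all single-node incremental laws such that

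$$\frac1n\sum_i\ \sup_{1/\lambda_0\le\lambda\le\lambda_0}\bigl(\text{total-variation error at }(i,\lambda)\bigr)\le\varepsilon.$$

### 6.2 From Bits to Experimental Units

An *experimental unit* is one sample of $X$ under one intervention.

**Corollary 6.2 (Constantly many units per variable).** Let $0<\varepsilon\le1$, and suppose the observational law of a $\delta$-overlap SCM is known. Apply independent uniform single-node interventions to $O(\varepsilon^{-2}n\log(2/(\varepsilon\delta)))$ units. Then one can select an SCM whose mean total-variation error over the single-node interventions is at most $\varepsilon$, with probability at least $1-2^{-n}$. Conversely, any learner using single-node interventions needs $\Omega(n)$ units, in the worst case over $1/4$-overlap models, to reach expected mean error below $1/24$.

## 7 Conclusion

For unconfounded models with overlap, almost all bounded-size interventional answers are within a constant number of bits per variable of the observational law. Greater accuracy, fewer exceptions, larger interventions, and weaker overlap each add a logarithmic cost per variable, and each cost is necessary.

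Our results take the observational law as given, and the decoder is efficient only with access to its mutual informations. They do not cover hidden confounding or counterfactuals. The leading constant for total variation remains open.

## A Proofs for Section 3

**Proof of Lemma 3.2.** Since $U_i$ is independent of $X_{A_i^\pi}$, the conditional law of $X_i$ given its predecessors is its mechanism. Thus the mechanisms are the factors in $P=\prod_ip_i^\pi$. An intervention replaces the factors in $T$ by point masses, which gives (1).

Conversely, let $U_i$ be uniform on $\{0,\dots,N-1\}$, where $N$ is a common denominator of the conditionals. Set $X_i=\mathbf 1[U_i<N\,P(X_i=1\mid X_{A_i^\pi})]$. ∎

**Proof of Lemma 3.4.** All members supply the same input, so each program serves at most $D$ of them. Fewer than $2^{x+1}$ programs have length below $x$. Take $x=\log(|\mathcal M|/D)-c-1$. ∎

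## B Proofs for Section 4

### B.1 The Reordering Theorem

**Proof of Theorem 4.1.** We use two facts [15]. The function $I_i(A)$ is nondecreasing in $A$, and every ordering $\tau$ satisfies

$$\sum_iI_i(A_i^\tau)=\mathrm{TC}(P).\tag{3}$$

**Encoder.** Start with $A=\emptyset$ and $z=0$. Call $i\notin A$ *eligible* if $I_i(A)\ge\eta z_i$. While $A\ne[n]$, take the smallest eligible $i$ and do one of the following:

- If $I_i(A\cup A_i^\pi)\ge\eta(z_i+1)$, increase $z_i$ by one.
- Otherwise, append $i$ to $\sigma$ and add it to $A$.

**Termination.** At all times, every $i\notin A$ satisfies

$$\eta z_i\le I_i(A\cup A_i^\pi).\tag{4}$$

This holds initially, is preserved by the increment rule, and remains true when $A$ grows. The first unlisted variable in the order $\pi$ has $A_i^\pi\subseteq A$, so it is eligible by (4). The encoder can therefore always proceed. Also, (4) gives $z_i\le H(X_i)/\eta$, so it terminates.

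**Decoding.** Suppose the encoder appends $i$ to the set $A$. Its threshold never changes afterwards, so $i$ is eligible at $A$ under the final thresholds. Every smaller unlisted index was ineligible at that moment. Thresholds only increase, so those indices are also ineligible at $A$ under the final thresholds. By induction, the decoder returns $\sigma$.

**Distortion.** When $i$ is appended,

$$\eta z_i\le I_i(A_i^\sigma)\le I_i(A_i^\sigma\cup A_i^\pi)<\eta(z_i+1).$$

Summing the first inequality and using (3) gives $\sum_iz_i\le\mathrm{TC}(P)/\eta$. Applying (3) to both orderings gives

$$\sum_id_i(\pi,\sigma)=2\sum_i\bigl[I_i(A_i^\sigma\cup A_i^\pi)-I_i(A_i^\sigma)\bigr]\le2\eta n.$$

Counting the possible vectors $z$ gives both list sizes. ∎

### B.2 From Mechanisms to Interventions

**Proof of Proposition 4.2.** Expectations are under $P$. Fix $i$. Let $p,q,f$ be the conditional laws of $X_i$ given the variables in $A_i^\pi$, in $A_i^\sigma$, and in their union, respectively. Since $h^2\le\mathrm{KL}$,

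$$\mathbb E\,h^2(f,p)+\mathbb E\,h^2(f,q)\le\mathbb E\,\mathrm{KL}(f\|p)+\mathbb E\,\mathrm{KL}(f\|q)=d_i.\tag{5}$$

**Part 1.** For nonnegative numbers,

$$\Bigl(1-\prod_la_l\Bigr)_+\le\sum_l(1-a_l)_+,\qquad(1-a)_+^2\le4(1-\sqrt a)^2.\tag{6}$$

Put $g_i=(1-p_i^\pi(X)/p_i^\sigma(X))_+$. Given the variables in the union, $X_i$ has law $f$, and

$$\sum_yf_y(1-p_y/f_y)_+^2\le4h^2(f,p),$$

$$\sum_yf_y(1-f_y/q_y)_+^2\le\sum_yq_y(1-f_y/q_y)_+^2\le4h^2(f,q).$$

Writing $p/q=(p/f)(f/q)$ and using (5) and (6), we obtain $\mathbb E g_i^2\le8d_i$.

Let $w_i=1/(2p_i^\pi(X))$, so that $0\le w_i\le1/(2\delta)$. Define $\bar w=\frac1n\sum_iw_i$ and $\bar g=\frac1n\sum_iw_ig_i$. By convexity and (2),

$$\mathbb E\bar g^2\le\frac1{4\delta^2n}\sum_i8d_i\le\frac{4\eta}{\delta^2}.$$

Equations (1) and (6) give

$$\mathrm{TV}(P_\pi^{T,y},P_\sigma^{T,y})=\sum_xP_\pi^{T,y}(x)\Bigl(1-\prod_{i\in T}\frac{p_i^\pi(x)}{p_i^\sigma(x)}\Bigr)_+\le\sum_xP_\pi^{T,y}(x)\sum_{i\in T}g_i(x).$$

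The average of $P_\pi^{T,y}$ over $y$ has density $\prod_{i\in T}w_i$ with respect to $P$. Now average over $T$, and enlarge the sum over tuples of distinct indices to a sum over all tuples. The mean total variation is at most

$$\frac{j\,n^j}{n(n-1)\cdots(n-j+1)}\;\mathbb E\bigl[\bar g\,\bar w^{\,j-1}\bigr].\tag{7}$$

For $j=1$ this is at most $2\sqrt\eta/\delta$.

Suppose $j\le\delta\sqrt n$. Since $\delta\le1/2$, the prefactor in (7) is at most $j/(1-j^2/(2n))\le8j/7$. Reveal $X$ in the order $\pi$. Each $w_i$ has conditional mean $1$ given the past. Iterating Hoeffding's lemma [14] gives, for $\theta\ge0$,

$$\mathbb E\bar w^{\,\theta}\le\mathbb Ee^{\theta(\bar w-1)}\le e^{\theta^2/(32n\delta^2)}.$$

Hence $\mathbb E\bar w^{\,2j-2}\le e^{1/8}$. By Cauchy–Schwarz, (7) is at most $\frac{16}{7}e^{1/16}j\sqrt\eta/\delta\le3j\sqrt\eta/\delta$.

**Part 2.** By (1),

$$h^2(P_\pi^{i,y},P_\sigma^{i,y})=\mathbb E\Bigl[\mathbf 1[X_i=y]\,(p_y^{-1/2}-q_y^{-1/2})^2\Bigr].$$

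On $\{q_y\ge\delta/4\}$ the integrand is at most $4\delta^{-2}(\sqrt{p_y}-\sqrt{q_y})^2$.

On $\{q_y<\delta/4\}$ it is at most $\mathbf 1[X_i=y]/q_y$. This event is determined by $X_{A_i^\sigma}$, so its contribution is at most its probability. On the event we also have $1\le4\delta^{-1}(\sqrt{p_y}-\sqrt{q_y})^2$.

Combining the two cases and using (5),

$$\sum_yh^2(P_\pi^{i,y},P_\sigma^{i,y})\le4\delta^{-2}\,\mathbb E\,h^2(p,q)\le8\delta^{-2}d_i.$$

Sum over $i$ and divide by $2n$. ∎

**Proof of Theorem 4.3.** Overlap makes $P$ strictly positive. By Lemma 3.2, a topological order $\pi$ determines the exact table, at a cost of $n\log n+O(n)$ bits. It remains to treat $(k/(\varepsilon\gamma\delta))^2\le n$. In this case $k\le\delta\sqrt n$.

Let $R=\lceil(3k/(\varepsilon\gamma\delta))^2\rceil$ and $\eta=1/R$. Encode $R$ and the vector $z\in\{0,\dots,R\}^n$ of Theorem 4.1. This takes $n\log(R+1)+O(\log R)$ bits, which is within the claimed bound.

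The decoder's comparisons are decidable exactly. Indeed, if $N$ is a common denominator of $P$, then $2^{NI_i(A)}$ is a computable rational number. A fixed program therefore recovers $\sigma$ and outputs the table (1) for it.

For every $j\le k$, Proposition 4.2 bounds the mean error by $\varepsilon\gamma$. Markov's inequality gives $(k,\varepsilon,\gamma)$-accuracy. ∎

## C Proofs for Section 5

### C.1 The Noisy-Sharing Family

Throughout this subsection, $K$ exceeds a sufficiently large absolute constant.

Consider one group $Y=C(v,\nu)\oplus e$ and a set $S\subseteq[b]$ of size $a$. Let $W=\sum_{l\in S}e_l$. Let $U$ be an independent uniform variable on $[0,1]$, used only in the analysis, and let $\theta$ be the median of $W+U$. The group is *open on $S$* if $W+U\le\theta$, and *closed* otherwise. This status is a fair bit independent of $v$.

Call $(C,S)$ *good* if there is a decoder, depending only on $Y_S$, such that the following hold for every $v$.

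- **(G1)** Except with probability $K^{-8}$, the decoder outputs $v$ when the group is open and $\bot$ when it is closed.
- **(G2)** Conditional on the group being closed, $Y_S$ is within total variation $K^{-8}$ of uniform.

For a labeling of one group, write $S_t=\{l:\ell(l)\le t\}$, so that $|S_t|=tu$.

**Lemma C.1 (Noisy groups act as erasures).** There are codes $C_1,\dots,C_K$ such that at least half the labelings of a group make $(C_t,S_t)$ good for every $t\in[K]$.

*Proof.* Fix $t$ and a set $S$ of size $a=tu$. Put

$$\psi(w)=2^a(1/4)^w(3/4)^{a-w}=(3/2)^a3^{-w},\qquad\tau=\log_3b.$$

Chebyshev's inequality gives $\theta=a/4+O(\sqrt a)$, so $\psi(\theta)\ge1$. Set $R_t=\lceil\psi(\theta)\rceil\le2\psi(\theta)$, and draw all $4R_t$ codewords independently and uniformly. Binomial point probabilities are $O(a^{-1/2})$, so

$$\Pr[|W-\theta|\le\tau]=O(\tau/\sqrt u).\tag{8}$$

**Decoding.** Output the share of the unique codeword within distance $\theta-\tau$ of $Y$ on $S$. Output $\bot$ if there is no unique such codeword.

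If $w$ is the distance between a uniform word and a fixed word, then $\mathbb E\psi(w)=1$. By Markov's inequality, each untransmitted codeword is within the decoding radius with probability at most $1/\psi(\theta-\tau)=1/(b\psi(\theta))$. The probability that any of them is within the radius is at most $8/b$. Outside this event and the event in (8), the decoder acts as (G1) requires.

**Secrecy.** Fix $v$. For $x\in\{0,1\}^S$, let $w_\nu$ be the distance from $x$ to $C_t(v,\nu)$ on $S$. Given the code,

$$\mu(x):=\Pr[Y_S=x,\ W>\theta+\tau]=\frac{2^{-a}}{R_t}\sum_\nu\psi(w_\nu)\mathbf 1[w_\nu>\theta+\tau].$$

Over the random code, the summands are independent. Each has mean $q=\Pr[W>\theta+\tau]$ and is at most $\psi(\theta)/b$. Their average therefore has variance at most $1/b$, and

$$\mathbb E\|\mu-q\,\mathrm{Unif}\|_1\le b^{-1/2}.$$

The event $W>\theta+\tau$ implies that the group is closed. The rest of the closed event has probability $1/2-q$ and lies in the window (8). So the conditional law in (G2) is within total variation $\|\mu-q\,\mathrm{Unif}\|_1+(1-2q)$ of uniform.

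**Choice of codes.** For a given labeling, sum the decoding errors and the secrecy distances over all $v$ and $t$. The expected sum is $O(K\tau/\sqrt u)=O(K^{-9}\log K)$. Fix codes for which its average over labelings is at most this. Markov's inequality shows that the sum is at most $K^{-8}$ for at least half the labelings. ∎

Call a labeling of all carriers *admissible* if its restriction to every group has the property in Lemma C.1.

Let $F:\{\pm1\}^L\to\{\pm1\}$ be recursive majority of three on the sharing tree. A set of leaves is *qualified* if $F=1$ when exactly those leaves equal $1$.

**Lemma C.2 (Sharing).** The shares in a qualified set determine the secret. The joint law of the shares in an unqualified set does not depend on the secret.

*Proof.* Any two children's values determine their parent's value, while any one is uniform whatever that value is. Induct on depth. At a qualified node, two children's values are recoverable. At an unqualified node, two subtrees have views whose laws do not depend on their root values. The three views are independent given the children's values. Their joint conditional law thus depends on only one child's value, which is uniform. ∎

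Fix an admissible labeling and a probe $i$ at level $t$. Let $Q$ indicate that, in the class assigned to $t$, the groups open on their sets $S_t$ form a qualified set. Write $Z=Z_t$ and $\mu_i=\mathbb E[Z\mid X_{A_i^{\pi_\ell}}]$.

**Lemma C.3 (The posterior at a probe).** $\mathbb E|\mu_i-ZQ|\le8/K$.

*Proof.* Condition on the selector, which precedes $i$. The $K$ class–level systems of the block are then independent of each other and of all other blocks. Hence $\mu_i=\mathbb E[Z\mid O]$, where $O$ consists of the assigned groups restricted to their sets $S_t$, together with the earlier probes at level $t$.

Apply the $L$ group decoders. If the groups that return a share are qualified, reconstruct $Z$, choosing any sign if the shares are inconsistent. Otherwise output $0$. By (G1), this function $\widehat Z$ of $O$ equals $ZQ$ except with probability $LK^{-8}\le1/K$. Conditional expectation contracts $L^1$, so

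$$\mathbb E\bigl|\mathbb E[ZQ\mid O]-ZQ\bigr|\le2\,\mathbb E|\widehat Z-ZQ|\le4/K.$$

Next modify the experiment. Keep the secret, shares, statuses, and open groups. Replace the observed part of each closed group by independent uniform bits, and each earlier probe by an independent $\mathrm{Bernoulli}(\alpha)$ bit. The replaced observations are conditionally independent given the secret, shares, and statuses. By (G2), the joint law of $(Z,Q,O)$ therefore changes in total variation by at most

$$LK^{-8}+(r-1)\alpha\beta\le2/K.$$

The statuses are independent of the secret and shares. So in the modified experiment, Lemma C.2 makes $Z$ a fair sign independent of $O$, given any unqualified status vector. Thus $\mathbb E[Z(1-Q)\phi(O)]=0$ there for every $|\phi|\le1$. In the original experiment this expectation is at most $4/K$. Taking the supremum over $\phi$ gives

$$\mathbb E\bigl|\mathbb E[Z(1-Q)\mid O]\bigr|\le4/K.$$

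Adding the two bounds proves the lemma. ∎

Now compare two admissible labelings, using primes for the second. Compute both statuses of a group from the same noise $e$, with independent variables $U,U'$. Call the group *far at level $t$* if $|S_t\setminus S_t'|\ge u/8$.

**Lemma C.4 (Amplification).** If a fraction $\varphi$ of the groups in a block are far at level $t$, then $\Pr[Q\ne Q']\ge\varphi/4$ at that level.

*Proof.* **One group.** Encode its two statuses as $\omega_g,\omega_g'\in\{\pm1\}$, with $1$ meaning open, and let $\rho_g=\mathbb E\omega_g\omega_g'$. Given the noise on $S_t\cap S_t'$, the two statuses are i.i.d. Hence $\rho_g\ge0$.

Suppose the group is far, and put $a=tu$ and $d=|S_t\setminus S_t'|$. Slide a window of length $a$ along an i.i.d. noise sequence in steps of $d$, giving each window its own $U$. Consecutive windows have the joint status law of $(\omega_g,\omega_g')$. After $\lceil a/d\rceil\le8K$ steps the window is disjoint from the first, so those two statuses disagree with probability $1/2$. A union bound gives $\Pr[\omega_g\ne\omega_g']\ge1/(16K)$. Thus

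$$\rho_g\le\rho:=1-\frac1{8K}.$$

**Equal correlations.** Let $\widehat F$ denote the Fourier coefficients of $F$ [16]. Majority of three maps input correlation $x$ to output correlation $\Phi(x)=(3x+x^3)/4$. We have $\Phi(x)\le x$ on $[0,1]$. For $x\in[1/2,1]$,

$$1-\Phi(x)=(1-x)\frac{4+x+x^2}{4}\ge\frac{19}{16}(1-x).$$

The tree has depth at least $\log_{19/16}(4K)$, so $\sum_E\widehat F(E)^2\rho^{|E|}\le1/2$.

**One class.** Condition on the selector, and let $D$ be the set of far groups in the assigned class. The status pairs are independent across groups and have fair marginals. Also $\widehat F(\emptyset)=0$. Therefore

$$\begin{aligned}
2\Pr[Q\ne Q']&=\sum_{E\ne\emptyset}\widehat F(E)^2\Bigl(1-\prod_{g\in E}\rho_g\Bigr)\ge\sum_{E\ne\emptyset}\widehat F(E)^2\bigl(1-\rho^{|E\cap D|}\bigr)\\
&\ge\sum_{E\ne\emptyset}\widehat F(E)^2\,\frac{|E\cap D|}{|E|}\bigl(1-\rho^{|E|}\bigr)
=\frac{|D|}{L}\sum_E\widehat F(E)^2\bigl(1-\rho^{|E|}\bigr)\ge\frac{|D|}{2L}.
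\end{aligned}$$

The second inequality is concavity of $x\mapsto1-\rho^x$. The equality after it holds because the symmetries of $F$ act transitively on the leaves. The assigned class is uniform, so averaging over the selector finishes the proof. ∎

**Proof of Proposition 5.2.**

**Overlap.** The selector bits come first in their block and are fair. Given the selector, secrets, shares, and codeword indices, the carriers and probes are independent. Their probabilities of being $1$ lie in $[1/4,3/4]$ and $[\alpha(1-\beta),\alpha(1+\beta)]$, respectively. Each chain-rule conditional is an average of these probabilities. This gives the stated overlaps.

**Many labelings.** There are at least $n/(6m)$ blocks, so the number of carriers is $N\ge n/6$. By Lemma C.1, each group has at least

$$\frac12\cdot\frac{b!}{(u!)^{K+1}}\ge\frac12\Bigl(\frac{K+1}{e}\Bigr)^b\ge\Bigl(\frac{K+1}{6}\Bigr)^b$$

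allowed labelings. A Hamming ball of radius $N/2$ contains at most $2^N(K+1)^{N/2}$ labelings. Greedy selection [11] gives at least $(\sqrt{K+1}/12)^N\ge K^{n/18}$ admissible labelings, any two of which differ on more than $N/2$ carriers.

**Many far groups.** Fix two selected labelings. In one group, put $d_t=|S_t\setminus S_t'|=|S_t'\setminus S_t|$. At most $\min\{u,d_t\}$ carriers have $\ell=t<\ell'$, and the same holds with the labelings exchanged. So the labelings differ on at most $2\sum_{t\le K}\min\{u,d_t\}$ carriers of that group.

The mean of $\min\{1,d_t/u\}$ over all group–level pairs is therefore at least $1/4$. It follows that at least $1/8$ of these pairs are far. Hence at least $1/16$ of the block–level pairs have $\varphi\ge1/16$. Together these pairs contain at least $nKr/(96m)$ probes.

**Separation.** For any such probe, Lemmas C.3 and C.4 give

$$\mathbb E|\mu_i-\mu_i'|\ge\frac1{64}-\frac{16}{K}\ge\frac1{100}.$$

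Its two conditional probabilities of being $1$ are $\alpha(1+\beta\mu_i)$ and $\alpha(1+\beta\mu_i')$. Both are at most $3\alpha/2$. Given all other variables, $X_i=1$ has probability at least $\alpha/2$. By (1),

$$\mathrm{TV}\bigl(P_{\pi_\ell}^{i,1},P_{\pi_{\ell'}}^{i,1}\bigr)=\frac12\,\mathbb E\left[\mathbf 1[X_i=1]\left|\frac1{\alpha(1+\beta\mu_i)}-\frac1{\alpha(1+\beta\mu_i')}\right|\right]\ge\frac\beta9\,\mathbb E|\mu_i-\mu_i'|\ge\frac\beta{900}.\qquad∎$$

### C.2 The Finite-Precision Gap

**Proof of Theorem 5.3.** Call two models *separated* if, for some $j\le k$, their laws differ by more than $2\varepsilon$ in total variation on more than a $2\gamma$ fraction of the size-$j$ interventions. No table is accurate for two separated models. By Lemma 3.4, it suffices to find $2^{\Omega(n\log\Lambda)}$ pairwise separated models with a common observational law.

**Bounded $\Lambda$.** Take $\lfloor n/2\rfloor$ independent pairs of fair bits, each pair agreeing with probability $3/4$. Add an independent fair bit if $n$ is odd. Either orientation of a pair has overlap $1/4$. Reversing a pair changes each of its four single-node interventional laws by $1/4$.

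Greedy selection gives $2^{\Omega(n)}$ orientation vectors at relative Hamming distance at least $1/4$. Any two of the resulting models differ on at least $1/6$ of the single-node interventions, so they are separated. This proves the bound when $\Lambda$ is below any fixed absolute constant.

**Large $\Lambda$.** Let $K$ be the largest power of two with $K^{124}\le\Lambda$. Then $\log K=\Omega(\log\Lambda)$ and $n\ge m^4$. At least one of $1/\gamma,1/\varepsilon,1/\delta,k$ is at least $K^{31}\ge Km$.

Proposition 5.2 gives $K^{n/18}$ models. Any two differ by at least $\beta/900$ on at least a $Kr/(192m)$ fraction of the single-node interventions. We check separation in each case.

*Case $1/\gamma\ge Km$.* Use (a). The distance is at least $1/1800>2\varepsilon$, on a fraction at least $K/(192m)>2\gamma$.

*Case $1/\varepsilon\ge Km$.* Use (b). The distance is at least $1/(900m)>2\varepsilon$, on a fraction at least $1/192>2\gamma$.

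*Case $1/\delta\ge Km$.* Use (c), whose overlap is $1/(2m)>\delta$. The distance is at least $1/1800>2\varepsilon$, on a fraction at least $1/192>2\gamma$.

*Case $k\ge Km$.* Use (a) and $j=m/K$. Fix two models, and draw $j$ independent uniform variable–value pairs. With probability at least $1-e^{-1/192}$, some draw is a single-node intervention on which the models differ by at least $1/1800$.

Treat the padding as one more block. The probability that two draws fall in the same block is at most $3mj^2/n\le3/m$. So at least $1/200>2\gamma$ of the size-$j$ interventions contain such a single-node intervention and no other target in its block. Interventional laws factor over blocks. Marginalizing to that block shows that the distance is at least $1/1800>2\varepsilon$.

**Faithfulness.** If $\delta<1/4$, all required overlap and separation inequalities are strict. There are finitely many, and they are continuous in $P$. Rational laws with no conditional independences are dense, since each such independence defines a proper algebraic subset of the simplex [9]. Replace $P$ by a nearby law of this kind. It is faithful to the complete graph of every chain-rule model. ∎

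### C.3 The Leading Constant

**Proof of Theorem 5.4.**

**Upper bound.** If $\varepsilon^{-2}>n$, send the ordering. Otherwise use the threshold encoding with $\eta=1/\lceil8/(\delta\varepsilon)^2\rceil$ and apply Proposition 4.2(2). Its length is $n\log\varepsilon^{-2}+O_\delta(n)$.

**Lower bound.** Let $K=2^\kappa$ be the largest power of two that is at most $\min\{n,\varepsilon^{-2}\}$. Use $\kappa$ variables for a uniform selector $s\in\mathbb F_2^\kappa$. Divide the rest into blocks of size $K$ and at most one smaller block. Index the variables in each block by distinct elements of $\mathbb F_2^\kappa$.

Given $s$, pair two distinct variables of a block if their indices sum to $s$. Each pair consists of fair bits that agree with probability $3/4$. Unpaired variables are fair, and all pairs and unpaired variables are independent given $s$.

Consider the orderings that list the selector and then the blocks, with any order inside each block. All have overlap $1/4$. Their number is at least $K^n2^{-O(n)}$. To see this, use $a!\ge(a/e)^a$ in each block. The selector loses a factor $2^{\kappa^2}$, and a smaller block of size $a$ loses a further factor $(K/a)^a\le e^K$.

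Fix two such orderings. Let $N_i$ count the variables whose order relative to $i$ differs between them. Exactly $N_i$ selector values pair $i$ with one of these variables. For those values, under $\mathrm{do}(X_i=y)$, the partner is fair in one model and equals $y$ with probability $3/4$ in the other. All other factors agree. The squared Hellinger distance is therefore $c_0N_i/K$, where

$$c_0=h^2(\mathrm{Bernoulli}(1/2),\mathrm{Bernoulli}(3/4))>0.$$

Thus orderings with $J$ relative inversions have $d_H^2=2c_0J/(nK)$.

If one table is accurate for both, then $d_H^2\le4\varepsilon^2\le4/K$, so $J\le J_0:=\lfloor2n/c_0\rfloor$. An ordering is determined by its inversion table relative to a fixed ordering [19]. So at most $\binom{n+J_0}{n}=2^{O(n)}$ orderings share an accurate table. Lemma 3.4 gives a worst-case gap of at least $n\log K-O(n)$. ∎

## D Proofs for Section 6

**Proof of Corollary 6.1.** Let $\pi$ be a topological order, and put $p=P(X_i=1\mid X_{A_i^\pi})$. The incremental law has density $\lambda^{X_i}/(1+(\lambda-1)p)$ with respect to $P$. This remains valid when $P$ has zeros.

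Take $\sigma$ from Theorem 4.1, and use the same formula with $q=P(X_i=1\mid X_{A_i^\sigma})$ in place of $p$. For $1/\lambda_0\le\lambda\le\lambda_0$, the two densities differ by at most $\lambda_0^2|p-q|$. Pinsker's inequality and the identity in (5) give $\mathbb E|p-q|\le\sqrt{d_i}$.

By (2), the mean error is at most $\lambda_0^2\sqrt\eta$. Take $\eta=1/\lceil\lambda_0^4/\varepsilon^2\rceil$ and encode the thresholds as before. ∎

**Proof of Corollary 6.2.**

**Upper bound.** Let $\mathcal L$ be the list of Theorem 4.1 for $\eta=(\varepsilon\delta/18)^2$. Each $\sigma\in\mathcal L$ defines a joint law of a uniform single-node intervention and its outcome. Total variation between two such joint laws equals the mean total variation over interventions. By Proposition 4.2, some candidate is within $\varepsilon/6$ of the truth.

We use the minimum-distance estimate [8, Chapter 6]. Its total-variation error is at most three times that of the best candidate, plus $2D$. Here $D$ is the largest deviation between empirical and true probability over the at most $|\mathcal L|^2$ sets on which one candidate exceeds another.

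With $N$ units, Hoeffding's inequality gives $\Pr[D>\varepsilon/4]\le2|\mathcal L|^2e^{-N\varepsilon^2/8}$. Since $|\mathcal L|\le(1+1/\eta)^n$, the stated sample size suffices.

**Lower bound.** For $n\ge2$, use the independent pairs of Appendix C.2 with uniformly random orientations. With fewer than $\lfloor n/2\rfloor/2$ units, at least half the pairs are never targeted. The likelihood of the data does not depend on their orientations, even under adaptive sampling, so these remain uniform given the data.

Each single-node intervention on such a pair then has expected error at least $1/8$. These pairs contain at least $n/3$ variables, so the expected mean error is at least $1/24$. ∎
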